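# Monotone Submodular Subset Selection in Polylogarithmically Many Iterations by Ranking Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel Pareto Optimization for Subset Selection (PPOSS) evaluates many solutions per iteration and uses only the order of their objective values. With polynomially many processors, however, it needs Ω(k/log n) iterations to select k of n variables. The known methods that need only polylogarithmically many iterations compute with numerical values. In this paper, we prove that for monotone submodular objectives the order alone gives such a speedup. For every fixed ε > 0, we give randomized ranking-based algorithms with expected approximation ratio 1 − 1/e − ε. Under the size constraint, they use O(log² n) iterations on n processors. Under a matroid constraint together with a fixed number of knapsack constraints, they use O(log⁴ n) iterations on $n^{O(1/\varepsilon^4)}$ processors. Iterations count only the access to the objective, and infeasible sets may be ranked. The main tool is a procedure that recovers numerical marginal gains from rankings, up to a small perturbation of the set at which they are taken.

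## 1 Introduction

Subset selection asks for a feasible subset of n variables that maximizes an objective f. If f is monotone and submodular and at most k variables may be chosen, the greedy algorithm achieves the ratio 1 − 1/e [Nemhauser *et al.*, 1978]. No better constant is possible with polynomially many evaluations [Nemhauser and Wolsey, 1978]. The continuous greedy algorithm achieves the same ratio under any matroid constraint [Calinescu *et al.*, 2011].

Pareto optimization also reaches the greedy guarantee under the size constraint [Friedrich and Neumann, 2015; Qian *et al.*, 2015]. Qian *et al.* [2016] asked how far it can be accelerated by N processors. Their method PPOSS needs O(k²n/N) iterations for N = o(n), and O(k²/i) iterations for N = Ω(nⁱ). Like many evolutionary algorithms, PPOSS only asks which of two solutions is better. It thus applies when solutions can be compared but not scored, and when f is seen through an unknown strictly increasing transformation.

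Much larger speedups were found later for algorithms that read numerical values. For fixed ε, the ratio 1 − 1/e − ε takes O(log n) iterations under the size constraint [Balkanski *et al.*, 2019a; Ene and Nguyen, 2019]. It takes polylogarithmically many under a matroid constraint [Balkanski *et al.*, 2019b; Chekuri and Quanrud, 2019; Ene *et al.*, 2019]. These algorithms subtract values, average the differences and test them against thresholds. A ranking supports none of these operations.

Comparisons have been studied for learning submodular functions [Balcan *et al.*, 2016] and for linear combinatorial optimization [Cohen-Addad *et al.*, 2025]. The closest work to ours is the recent preprint [arXiv:2612.48037]. It obtains 1 − 1/e − ε under a matroid constraint in polynomial time from comparisons of arbitrary sets. As we do, it first computes a list of fractional solutions for general constraints. Thus the ratio itself is already known to be attainable without values. To our knowledge, no published comparison-based algorithm attains it in polylogarithmically many iterations, even under the size constraint.

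In this paper, we show that the exponential speedup does not need values either. For monotone submodular objectives, we give randomized algorithms that only rank sets, possibly infeasible ones, and achieve 1 − 1/e − ε in expectation

(1) under the size constraint, in $O(\varepsilon^{-3}\log^2 n)$ iterations on n processors;

(2) for the multilinear relaxation over any down-closed polytope with a separation oracle, relative to the best integral solution, in $O(\varepsilon^{-6}\log^4 n)$ iterations on $n^{O(\varepsilon^{-4})}$ processors (the output is a list that contains such a fractional point);

(3) under a matroid constraint and a fixed number of knapsack constraints, within the bounds of (2).

If no single variable is worth more than a fraction cε⁴ of the optimum, for a small absolute constant c, then $n^{1+o(1)}$ processors suffice for fixed ε in (2), and in (3) without knapsacks. As in the work on adaptivity, iterations count only the access to f. The other computation takes polynomial time for fixed ε, but is not parallelized. Unlike the analysis of PPOSS, ours does not cover non-submodular objectives.

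Section 2 defines the problem and the model. Section 3 gives the algorithms and their analysis, and Section 4 concludes.

## 2 Subset Selection

Let V be a set of n ≥ 2 variables, and write f(A | B) = f(A ∪ B) − f(B) and f(j | B) = f({j} | B). All objectives below are normalized, monotone and submodular. That is, f(∅) = 0 and f(j | A) ≥ f(j | B) ≥ 0 for A ⊆ B. A *greedy step* adds a variable of largest marginal gain.

**Definition 1** (Subset Selection)**.** *Given f and a down-closed polytope $P\subseteq[0,1]^V$ with a polynomial-time separation oracle, the goal is to find a set attaining*
$$OPT=\max\{f(S):\mathbf 1_S\in P\}.$$

Size, matroid and knapsack constraints have this form, and so do their intersections. We assume OPT > 0. Throughout, 1/ε is an integer and is at least 20. A loss of O(ε) in the ratio becomes ε after rescaling.

We write R ∼ x for a random set that contains each j independently with probability $x_j$. The *multilinear extension* of f is $F(x)=\mathbb E_{R\sim x}f(R)$. It is concave along nonnegative directions [Calinescu *et al.*, 2011], and $\partial_jF(x)\ge\mathbb E_{R\sim x}f(j\mid R)$. Hence, for x, y ≥ 0 with $x+y\in[0,1]^V$,
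$$F(x+y)-F(x)\ \ge\ \sum_j y_j\,\mathbb E_{R\sim x+y}f(j\mid R).\tag{1}$$

### 2.1 PPOSS and Ranking-Based Algorithms

PPOSS keeps an archive of solutions that are non-dominated in value and size. In each iteration, it mutates one archived solution N times and compares the offspring with the archive. The following model keeps only this way of accessing f. It is a parallel form of the ranking-based model of Doerr and Winzen [2014].

**Definition 2** (Ranking-Based Algorithm)**.** *In each iteration, a ranking-based algorithm on N processors submits at most N subsets of V. It then learns the order, including ties, of the f-values of all sets submitted so far. It receives no other information about f.*

An iteration can be simulated by one round of pairwise comparisons, at most quadratic in number in the sets submitted so far. A greedy step takes one iteration on n processors.

PPOSS itself cannot finish in polylogarithmically many iterations for large k. With high probability, none of polynomially many mutations flips more than O(log n) bits. Since PPOSS starts from the empty set, it needs Ω(k/log n) iterations for a constant ratio even on f(S) = |S|.

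## 3 Parallel Ranking-Based Optimization

We first treat the size constraint. The resulting algorithm is then used to measure marginal gains, and these measurements drive the algorithm for general constraints.

### 3.1 Exponential Speedup under the Size Constraint

Algorithm 1 follows the sample-and-filter idea of Balkanski and Singer [2018]. It cannot test whether a sampled block is good enough. Instead, it filters by rank until no candidate is left, and then keeps the best block seen.

**Algorithm 1** BlockGreedy(g, U, b)

**Input**: an objective g on U with |U| ≤ n, and an integer b ≥ 1
**Output**: a subset of U with at most b variables
**Process**:

1. If b ≥ |U|, return U.
2. Let L = ⌊ε⁻¹ ln n⌋ + 1 and β = ⌊εb/L⌋. If β < 36ε⁻¹ ln n, return the result of b greedy steps.
3. Let S = ∅. Repeat the following ⌊b/β⌋ times.
   - Let X = U.
   - While X ≠ ∅, make a *pass*: form a block B from β independent uniform draws from X, rank the sets S ∪ B ∪ {j} for j ∈ X, and remove the ⌈ε|X|⌉ lowest variables from X.
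   - Replace S by the best set S ∪ B over these passes.
4. Return S.

**Theorem 1.** *BlockGreedy is ranking-based and uses $O(\varepsilon^{-3}\log^2 n)$ iterations on n processors. With probability at least $1-n^{-10}$, its output S satisfies*
$$g(S)\ge\big(1-e^{-(1-4\varepsilon)b/m}\big)\,g(O)$$
*for every m ≥ b and every O ⊆ U with |O| ≤ m.*

*Proof.* Line 1 is immediate. If the algorithm stops in line 2, then $b<(\beta+1)L/\varepsilon=O(\varepsilon^{-3}\log^2 n)$. Each greedy step gains at least (g(O) − g(S))/m, which gives the claim.

Now consider line 3. Since $(1-\varepsilon)^Ln<1$, a repetition has at most L passes. There are at most 2L/ε repetitions, so the number of iterations is O(L²/ε).

Fix a pass. Let q(A) be the ⌈ε|X|⌉-th smallest of the numbers g(j | A), j ∈ X. By submodularity, q(A) does not increase as A grows. Call a draw j *bad* if g(j | A) < q(A), where A consists of S and the earlier draws of this pass. Given the past, a draw is bad with probability less than ε. By the Chernoff bound, the pass has at most 2εβ bad draws, except with probability $e^{-\varepsilon\beta/3}\le n^{-12}$. There are at most n² passes in total. Thus, with probability at least $1-n^{-10}$, every pass satisfies
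$$g(B\mid S)\ge(1-2\varepsilon)\,\beta\,q(S\cup B).$$

Assume this event and fix a repetition. Let Δ be the largest g(B | S) among its blocks, and let D be their union, so that g(D | S) ≤ LΔ. Each j ∈ U is removed in some pass. For that pass,
$$g(j\mid S\cup D)\le g(j\mid S\cup B)\le q(S\cup B)\le\frac{\Delta}{(1-2\varepsilon)\beta}.$$
Using L ≤ εm/β, we get
$$g(O)-g(S)\le L\Delta+\frac{m\Delta}{(1-2\varepsilon)\beta}\le\frac{m\Delta}{(1-3\varepsilon)\beta}.$$
So the new value of g(O) − g(S) is at most 1 − (1 − 3ε)β/m times the old one. The theorem follows from β⌊b/β⌋ ≥ (1 − ε)b. □

With b = m = k, the ratio is at least 1 − 1/e − 2ε. On N ≤ n processors, the algorithm takes $O((n/N)\varepsilon^{-3}\log^2 n)$ iterations. For submodular objectives, this keeps the linear speedup of PPOSS and replaces its factor k² by a polylogarithm.

### 3.2 Rankings Can Measure Marginal Gains

Continuous greedy adds up marginal gains taken at different random sets, so it needs them on a common scale. The order does not determine this scale. For example, all strictly increasing concave functions of |S| induce the same order.

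We therefore guess a few reference sets with approximately known values, and reuse them in every measurement. Each set R is first moved to just below a fixed reference level, using variables of small total gain. Gains are then read against references stored just above that level. Theorem 2 states the result.

The proof needs two lemmas. Lemma 1 says that if BlockGreedy gains little, then a set of small value makes all marginal gains small. Lemma 2 gives short lists from which the references are guessed.

**Lemma 1.** *Let S be the output of BlockGreedy(g, U, b). With probability at least $1-n^{-10}$, there is D ⊆ U such that*
$$g(D)\le\frac{g(S)}{\varepsilon(1-5\varepsilon)}\qquad\text{and}\qquad g(j\mid D)\le\frac{g(S)}{(1-5\varepsilon)b}\quad\text{for all }j\in U.$$

*Proof.* Let m = b/ε. Let D be the result of m greedy steps, or D = U if |U| < m. Greedy gains do not increase, so g(j | D) ≤ g(D)/m for all j. Theorem 1 gives $g(S)\ge(1-e^{-(1-4\varepsilon)\varepsilon})g(D)\ge\varepsilon(1-5\varepsilon)g(D)$. Both bounds follow. □

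**Lemma 2.** *Let 1/δ ≥ 2 be an integer, let |U| ≤ n, and suppose g({j}) ≤ σ for all j ∈ U. In O(δ⁻¹ log n) iterations on n processors, a ranking-based algorithm can list O(δ⁻¹ log n) subsets of U with the following property. For every λ ∈ [σ/δ, g(U)], some listed set E has (1 − δ)λ ≤ g(E) ≤ λ.*

*Proof.* Start with E = U, and list every set E that occurs. While |E| ≥ 1/δ, take 1/δ disjoint parts of E, each of size ⌊δ|E|⌋. Delete the part whose removal leaves the largest value.

By submodularity, the losses from removing the individual parts sum to at most g(E). Hence a step keeps at least a fraction 1 − δ of the value, and it removes at least a fraction δ/2 of the variables. The last set has value at most σ/δ. The first listed set of value at most λ is therefore as required. □

For the rest of this subsection, g is an objective on U with |U| ≤ n and n ≥ 1/ε, and
$$g(\{j\})\le\theta:=\varepsilon^4/50\quad\text{for all }j\in U.\tag{2}$$

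An *advice string* is a table of small integers, which mainly say which members of computed lists to keep. In the *informed run*, each entry is supplied when it is first read, by an adviser who knows g and the past but not the future random bits. We will later remove the adviser by trying all advice strings in parallel.

**Marks.** Before the first measurement, we compute the list of Lemma 2 with δ = ε². The advice gives a number A ≤ 1/ε + 3 and selects *marks* $M_1,\dots,M_A$ from the list. Let $M_0=\emptyset$ and $\mu_a=g(M_a)$. The adviser chooses A = min{⌊g(U)/ε⌋, 1/ε + 3}, and uses Lemma 2 with λ = aε to ensure
$$a\varepsilon-2\varepsilon^2\le\mu_a\le a\varepsilon\qquad(0\le a\le A).\tag{3}$$

**Parameters.** Let K = ⌈6ε⁻³(1 + ln n)²⌉. For c = 0, 1, 2, …, define:

- the rate $\rho_c=\theta e^{-\varepsilon c}$;
- the length $\lambda_c$, the largest integer power of 2 not exceeding ε³/(1 + εc)²;
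- the block size $b_c=\lceil\lambda_c/\rho_c\rceil$.

We have $e^u/(1+u)^2>1/2$ for u ≥ 0, and $\sum_c(1+\varepsilon c)^{-2}\le1+1/\varepsilon$. Therefore
$$\lambda_c\ge\frac{12\rho_c}{\varepsilon},\qquad\frac{\rho_c}{1+\varepsilon}\le\frac{\lambda_c}{b_c}\le\rho_c,\qquad\sum_c\lambda_c\le2\varepsilon^2.\tag{4}$$

In Algorithm 2, every test against $\mu_a$ is a comparison with the set $M_a$. The sets Y(a, λ) are called *gauges*. Once built, they are kept for all later calls.

**Algorithm 2** Measure(R)

**Input**: a set R ⊆ U
**Output**: a vector v of estimated marginal gains
**Process**:

1. Let a be the largest index with $\mu_a\le g(R)$. If a ≥ A − 2, return v = 0. Otherwise write $\mu=\mu_{a+2}$.
2. Sort U as $j_1,j_2,\dots$ by nondecreasing g(R ∪ {j}), and let $U_i=\{j_1,\dots,j_i\}$. Let Λ be the shortest prefix with $g(R\cup\Lambda)\ge\mu_{a+3}$.
3. Starting from R, make greedy steps within Λ. Stop after K steps, or just before the value would reach μ. Let κ be the number of steps made. Put τ = ε/(4κ) if κ < K, and τ = ε/(4n) if κ = K.
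4. Add the other variables of Λ in a fixed order, stopping just before the value would reach μ. Call the resulting set C.
5. Call c *active* if $\rho_c\ge\tau$. Compute the list of Lemma 2 for g(· | C) on Λ with δ = ε. For each active c such that $Y(a,\lambda_c)$ is not yet stored, let the advice select a listed set E, and store $Y(a,\lambda_c)=C\cup E$.
6. For all active c in parallel, do a binary search over i. Index i *passes* if the output S of BlockGreedy$(g(\cdot\mid C),U_i,b_c)$ satisfies $g(C\cup S)\ge g(Y(a,\lambda_c))$. By convention, 0 fails and |U| + 1 passes. The search finds $i_c$ such that $i_c$ failed and $i_c+1$ passed.
7. Return v(j) = 0 for j ∈ Λ, and for $j_i\notin\Lambda$ return
$$v(j_i)=\max\big(\{\tau\}\cup\{(1-3\varepsilon)\rho_c: c\text{ active},\ i_c<i\}\big).$$

The search in line 6 only maintains a failed lower end and a passed upper end. It does not need the outcomes to be monotone in i.

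**Theorem 2.** *Assume Eq. (2). The adviser can act so that, in the informed run, every call Measure(R) has the following properties, even if R depends on earlier calls.*

*(a) 0 ≤ v(j) ≤ g(j | R) for all j ∈ U.*

*(b) If g(R) < 1, then with probability at least 1 − ε given the past, there is D ⊇ R such that*
$$g(D)\le g(R)+8\varepsilon\qquad\text{and}\qquad v(j)\ge(1-10\varepsilon)\,g(j\mid D)\quad\text{for all }j\in U.$$

*A call is ranking-based and uses $O(\varepsilon^{-3}\log^3 n)$ iterations on O(ε⁻¹ n log n) processors. For any number of calls, the number of advice strings is at most*
$$\Gamma=(\varepsilon^{-1}\log n)^{O(\varepsilon^{-1}\log\log n)}.$$

*Proof.* Suppose first that the call stops in line 1. Then (a) is trivial. If A = 1/ε + 3, Eq. (3) gives g(R) ≥ 1. Otherwise g(U) < (a + 3)ε ≤ g(R) + 4ε, and (b) holds with D = U.

From now on, a + 3 ≤ A and $\mu_a\le g(R)<\mu_{a+1}$. By Eqs. (2) and (3) and the minimality of Λ,
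$$\varepsilon/2\le\mu-g(R)\le3\varepsilon,\qquad\mu_{a+3}-\mu\ge\varepsilon/2,\qquad g(\Lambda\mid R)\le4\varepsilon.\tag{5}$$

*The set C and the floor τ.* Since θ < ε/2, we have κ ≥ 1. Put σ = 3ε/κ. The κ greedy steps gain at most 3ε in total. After them, every variable of Λ thus has marginal gain at most σ. It follows that
$$\mu-\sigma\le g(C)<\mu,\qquad g(j\mid C)\le\sigma\ \ (j\in\Lambda),\qquad g(\Lambda\mid C)\ge\varepsilon/2.\tag{6}$$
If κ < K, then some κ + 1 ≤ 2κ variables of Λ gain at least ε/2 over R. In any case, Λ itself does so with at most n variables. Hence some j ∈ Λ has g(j | R) ≥ τ. By the sorting in line 2,
$$g(j\mid R)\ge\tau\quad\text{for all }j\notin\Lambda.\tag{7}$$
We also have ε/(4n) ≤ τ ≤ θ. So c = 0 is active, and every active c satisfies εc ≤ ln n.

*The gauges.* We claim that $\sigma\le\varepsilon\lambda_c$, or equivalently $\lambda_c\ge3/\kappa$, for every active c.

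- If κ < K, Eq. (4) gives $\lambda_c\ge12\tau/\varepsilon=3/\kappa$.
- If κ = K, then $\lambda_c\ge\varepsilon^3/(2(1+\ln n)^2)\ge3/K$.

Thus $\sigma/\varepsilon\le\lambda_c\le g(\Lambda\mid C)$. When a gauge is built, Lemma 2 lets the adviser choose E with $(1-\varepsilon)\lambda_c\le g(E\mid C)\le\lambda_c$. By Eq. (6), the gauge satisfies
$$\mu_{a+2}+(1-2\varepsilon)\lambda_c\le g(Y(a,\lambda_c))\le\mu_{a+2}+\lambda_c.$$
This property does not refer to the call that built the gauge. Applying Eq. (6) and the claim to the current call, we get, for old and new gauges alike,
$$(1-2\varepsilon)\lambda_c\le g(Y(a,\lambda_c))-g(C)\le(1+\varepsilon)\lambda_c.\tag{8}$$

*Property (a).* Let c be active and $i_c<i\le|U|$. Index $i_c+1$ passed an actual test. By Eq. (8), at most $b_c$ variables of $U_{i_c+1}$ gain at least $(1-2\varepsilon)\lambda_c$ over C. For one of them, say j,
$$g(j_i\mid R)\ge g(j\mid R)\ge g(j\mid C)\ge(1-2\varepsilon)\lambda_c/b_c\ge(1-3\varepsilon)\rho_c.$$
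Together with Eq. (7), this proves (a).

*Property (b).* The call runs BlockGreedy at most n³ times. With probability at least $1-n^{-7}\ge1-\varepsilon$, the conclusion of Lemma 1 holds for all these runs. Assume this event.

Index $i_c$ failed, so by Eq. (8) its test gained less than $(1+\varepsilon)\lambda_c$. Lemma 1 and Eq. (4) give a set $D_c$ with
$$g(D_c\mid C)\le\frac{2\lambda_c}{\varepsilon}\qquad\text{and}\qquad g(j\mid C\cup D_c)\le\frac{\rho_c}{1-6\varepsilon}\quad(j\in U_{i_c}).\tag{9}$$
If $i_c=0$, take $D_c=\emptyset$. Let D be the union of R, Λ and the sets $D_c$ for active c. Since C ⊆ R ∪ Λ, Eqs. (4), (5) and (9) give
$$g(D\mid R)\le4\varepsilon+\frac2\varepsilon\sum_c\lambda_c\le8\varepsilon.$$

Variables of Λ have zero gain over D. For $j_i\notin\Lambda$, consider the smallest active c with $i_c<i$.

- If c = 0, then $v(j_i)\ge(1-3\varepsilon)\theta$ and $g(j_i\mid D)\le\theta$.
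- If c > 0, then $v(j_i)\ge(1-3\varepsilon)\rho_c$. Since $i\le i_{c-1}$, Eq. (9) gives $g(j_i\mid D)\le e^{\varepsilon}\rho_c/(1-6\varepsilon)$.
- If there is no such c, Eq. (9) for the last active index gives $g(j_i\mid D)\le e^{\varepsilon}\tau/(1-6\varepsilon)$, while $v(j_i)\ge\tau$.

In each case $v(j_i)\ge(1-10\varepsilon)g(j_i\mid D)$.

*Cost.* Lines 1, 2 and 4 take O(1) iterations, because all prefixes can be submitted together. Line 3 takes at most K iterations, and line 5 takes O(ε⁻¹ log n). Line 6 runs O(ε⁻¹ log n) searches in parallel, each with O(log n) successive runs of BlockGreedy.

The active lengths are powers of 2 between ε³/(2(1 + ln n)²) and ε³, so they take O(log log n) values. Hence the advice has O(ε⁻¹ log log n) entries over all calls, each with O(ε⁻² log n) options. □

For fixed ε, we have $\Gamma=n^{o(1)}$. In general, $\Gamma\le n^{O(\varepsilon^{-2})}$.

### 3.3 Exponential Speedup under General Constraints

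The set D in Theorem 2 changes from call to call. An algorithm that permanently discarded variables with low measurements could lose 8ε in every call. Algorithm 3 instead chooses each direction of continuous greedy by online learning, so that these errors are averaged. Its regularizer is a weighted entropy, as in multi-scale online learning [Bubeck *et al.*, 2017].

Let $P\subseteq[0,1]^U$ be a down-closed polytope. Let $W=\{1,\tfrac12,\dots,2^{-\lceil\log_2n\rceil}\}$ and ζ = 1/(n|W|). We make one copy of each variable for each scale w ∈ W. For $z\in\mathbb R_{\ge0}^{U\times W}$, define
$$y(z)_j=\sum_wz_{j,w},\qquad Q=\{z\ge0:y(z)\in P\},\qquad\psi(z)=\sum_{j,w}w\,z_{j,w}\Big(1-\ln\frac{z_{j,w}}{\zeta}\Big),$$
with 0 ln 0 = 0. Let I = ⌈ε⁻²(1 + 3 ln(n|W|))⌉.

**Algorithm 3** Ascend(g, U, P)

**Input**: an objective g on U, and a polytope P
**Output**: a point x ∈ P
**Process**:

1. Let x = 0. Repeat lines 2 and 3 for 1/ε *phases*.
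2. For t = 1, …, I:
   - Let $z_t$ maximize $\psi(z)+\varepsilon\sum_{s<t}\langle r_s,z\rangle$ over Q.
   - Compute $\tilde z_t\in Q$ with $\|\tilde z_t-z_t\|_1\le\varepsilon$, and put $y_t=y(\tilde z_t)$.
   - Draw $R_t\sim x+\varepsilon y_t$, and let $v_t=\text{Measure}(R_t)$.
   - Put $r_t(j,w)=\min\{v_t(j),w\}$.
3. Replace x by $x+\varepsilon y_t$ for a uniformly random t ∈ {1, …, I}.
4. Return x.

The function ψ is strongly concave on Q with modulus 1/(2n), so the ellipsoid method finds $\tilde z_t$ in polynomial time [Grötschel *et al.*, 1988]. This step does not access g. The output is an average of 1/ε points of P, and so lies in P whatever the advice.

Lemma 3 analyzes the informed run. Theorem 3 then removes both the adviser and the assumption in Eq. (2).

**Lemma 3.** *Assume Eq. (2) and n ≥ 1/ε, and let G be the multilinear extension of g. If $\mathbf 1_O\in P$ and g(O) ≤ 1, then the informed run of Ascend satisfies*
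$$\mathbb E\,G(x)\ge(1-1/e)\,g(O)-25\varepsilon.$$

*Proof.* Write $O=\{o_1,o_2,\dots\}$ and $\omega_i=g(o_i\mid\{o_1,\dots,o_{i-1}\})$. Let $w_i$ be the smallest member of W with $w_i\ge\omega_i$. Then $w_i\le2\omega_i+1/n$, so $\sum_iw_i\le3$. Let $z^*\in Q$ be the indicator of the pairs $(o_i,w_i)$. Fix a phase and condition on its starting point x.

*The reward of $z^*$.* For every set D, submodularity gives
$$g(O\mid D)=\sum_ig(o_i\mid D\cup\{o_1,\dots,o_{i-1}\})\le\sum_i\min\{g(o_i\mid D),w_i\}.$$
Also $g(O)-g(D)\le g(O\mid D)\le1$. So whenever the set D of Theorem 2(b) exists,
$$\langle r_t,z^*\rangle\ge(1-10\varepsilon)\,g(O\mid D)\ge g(O)-g(R_t)-18\varepsilon.$$
The left side is always nonnegative. The right side is at most 1, and is negative if $g(R_t)\ge1$. Therefore
$$\mathbb E\langle r_t,z^*\rangle\ge g(O)-\mathbb E\,G(x+\varepsilon y_t)-19\varepsilon.\tag{10}$$

*The regret.* Let $\Psi_t(z)=\psi(z)+\varepsilon\sum_{s\le t}\langle r_s,z\rangle$, and let $\Phi_t$ be its maximum over Q. Ignore the coordinates that vanish on all of Q. The other coordinates of $z_t$ are positive, since the entropy has infinite slope at 0. First-order optimality of $z_t$ gives, for all z ∈ Q,
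$$\Psi_{t-1}(z)\le\Phi_{t-1}-\sum_{j,w}w\Big(z_{j,w}\ln\frac{z_{j,w}}{z_{t,j,w}}-z_{j,w}+z_{t,j,w}\Big).$$
For numbers p > 0 and 0 ≤ r ≤ w,
$$\max_{u\ge0}\Big\{\varepsilon ru-w\Big(u\ln\frac up-u+p\Big)\Big\}=wp\,(e^{\varepsilon r/w}-1)\le(e^\varepsilon-1)\,rp.$$
Applying this to each coordinate gives $\Phi_t\le\Phi_{t-1}+(e^\varepsilon-1)\langle r_t,z_t\rangle$.

Each term of ψ is at most wζ, so $\Phi_0\le1$. Moreover, $\psi(z^*)\ge-3\ln(n|W|)$. From $\Psi_I(z^*)\le\Phi_I$, we get
$$\varepsilon\sum_t\langle r_t,z^*\rangle\le1+3\ln(n|W|)+(e^\varepsilon-1)\sum_t\langle r_t,z_t\rangle.$$
We now use the choice of I, the bound $e^\varepsilon-1\le\varepsilon/(1-\varepsilon)$, and $\langle r_t,z^*\rangle\le3$. This yields
$$\frac1I\sum_t\langle r_t,z_t\rangle\ge\frac1I\sum_t\langle r_t,z^*\rangle-4\varepsilon.\tag{11}$$

*The progress.* By Theorem 2(a) and $0\le r_t\le1$,
$$\sum_jy_{t,j}\,g(j\mid R_t)\ge\langle v_t,y_t\rangle\ge\langle r_t,\tilde z_t\rangle\ge\langle r_t,z_t\rangle-\varepsilon.$$
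The vector $y_t$ is fixed before $R_t$ is drawn. Hence Eq. (1) gives
$$\mathbb E\,G(x+\varepsilon y_t)-G(x)\ge\varepsilon\big(\mathbb E\langle r_t,z_t\rangle-\varepsilon\big).$$
Let x′ be the point after the phase. Averaging over t and using Eqs. (10) and (11),
$$\mathbb E\,G(x')-G(x)\ge\varepsilon\big(g(O)-\mathbb E\,G(x')-24\varepsilon\big).$$
So after each phase, the quantity $g(O)-24\varepsilon-\mathbb E\,G(x)$ is at most 1/(1 + ε) times its previous value. It starts below g(O), and $(1+\varepsilon)^{-1/\varepsilon}\le1/e+\varepsilon$. The lemma follows. □

**Theorem 3.** *For the problem in Definition 1 with a monotone submodular f, there is a randomized ranking-based algorithm that uses $O(\varepsilon^{-6}\log^4n)$ iterations and outputs a list $\mathcal X\subseteq P$ of at most N points with*
$$\mathbb E\max_{x\in\mathcal X}F(x)\ge(1-1/e-25\varepsilon)\cdot OPT.$$
*The number N of processors can be taken as follows:*

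*(1) $N=n^{O(\varepsilon^{-4})}$ in general;*

*(2) $N=n^{1+o(1)}$ for fixed ε, if f({j}) ≤ θ · OPT for all j ∈ V.*

*Proof.* We first prove claim (2). Here OPT ≤ nθ · OPT, so n ≥ 1/θ. The function g = f/OPT satisfies Eq. (2). It induces the same order as f, so the algorithm does not need to know OPT.

Run the computation of the marks and Ascend for all Γ advice strings in parallel, with the same random bits. Discard a run if one of its steps is undefined, or if it exceeds the bounds on iterations or processors. For each outcome of the random bits, the informed run coincides with the run of some advice string. Its output is thus in the list, and Lemma 3 applies with O an optimal set. A run makes $I/\varepsilon=O(\varepsilon^{-3}\log n)$ calls of Measure, which gives the number of iterations. The number of processors is O(Γε⁻¹ n log n).

For claim (1), we use partial enumeration, as in [Sviridenko, 2004]. Let h = 1/θ. Put the indicators of all feasible sets of size at most h into the list. We may then assume that an optimal set S\* has more than h variables. For each feasible H with |H| = h and each o ∈ H, define
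$$U=\{j\notin H:f((H\setminus\{o\})\cup\{j\})\le f(H)\},\qquad g=\frac{f(\cdot\mid H)}{OPT},$$
$$P_H=\{x\in[0,1]^U:\mathbf 1_H+x\in P\}.$$
One iteration determines U. For all these choices in parallel, run the algorithm of claim (2) on g, U and $P_H$, and list the points $\mathbf 1_H+x$. This needs $n^{O(\varepsilon^{-4})}$ processors.

Order S\* greedily. Consider the choice in which H consists of its first h variables and o is the h-th. Then O = S\* ∖ H lies in U, and $\mathbf 1_O\in P_H$. Every j ∈ U satisfies
$$f(j\mid H)\le f(j\mid H\setminus\{o\})\le f(o\mid H\setminus\{o\})\le f(H)/h\le\theta\cdot OPT.$$
Thus Eq. (2) holds. By Lemma 3, the informed run for this choice satisfies
$$\mathbb E\,F(\mathbf 1_H+x)\ge f(H)+(1-1/e)(OPT-f(H))-25\varepsilon\cdot OPT,$$
which proves the claim. □

### 3.4 The Approximation Guarantee Is Essentially Optimal

Any rounding method that does not evaluate f can be applied to every point of the list. One more iteration then selects the best feasible set.

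We use swap rounding [Chekuri *et al.*, 2010]. Given a point x of a matroid polytope, it returns a random independent set S in polynomial time, without access to the objective. It has the following properties, where 0 < δ ≤ 1.

- (R1) $\mathbb E f(S)\ge F(x)$ for every submodular f.
- (R2) If $p\in[0,1]^V$ and ν ≥ ⟨p, x⟩, then $\Pr[\langle p,\mathbf 1_S\rangle\ge(1+\delta)\nu]\le e^{-\nu\delta^2/3}$.
- (R3) If f is monotone submodular with marginal gains at most 1, then $\Pr[f(S)\le(1-\delta)F(x)]\le e^{-F(x)\delta^2/8}$.

The treatment of knapsack constraints below also follows that work.

**Theorem 4.** *Let f be monotone submodular. Let the feasible sets be the independent sets of a matroid that satisfy d ≥ 0 knapsack constraints with nonnegative costs. A randomized ranking-based algorithm using $O(\varepsilon^{-6}\log^4n)$ iterations on $n^{O(\varepsilon^{-4})}$ processors returns a feasible S with*
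$$\mathbb E f(S)\ge\big(1-1/e-O((d+1)\varepsilon)\big)\cdot OPT.$$
*If d = 0 and f({j}) ≤ θ · OPT for all j, then $n^{1+o(1)}$ processors suffice for fixed ε.*

*Proof.* For d = 0, combine Theorem 3 with (R1).

For d ≥ 1, we modify the proof of Theorem 3(1), keeping all feasible sets of size at most h as candidates. For each choice of H, let $B_i$ be the budget that H leaves in knapsack i. Delete from U every variable whose cost exceeds $\varepsilon^3B_i$ in some knapsack i. For the choice of H used in that proof, O loses at most d/ε³ variables. So g(O) drops by at most dθ/ε³ ≤ dε.

Run Ascend over the polytope of the matroid contracted by H, intersected with the remaining budgets. For each output x, swap-round (1 − ε)x to a set S. Keep H ∪ S as a candidate if it is feasible.

Consider the informed run. A knapsack with $B_i=0$ has only zero costs left. For any other knapsack, apply (R2) to the costs divided by $\varepsilon^3B_i$, with ν = (1 − ε)/ε³ and δ = ε. The knapsack is violated with probability at most $e^{-(1-\varepsilon)/(3\varepsilon)}=O(\varepsilon)$.

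Let G′ = G((1 − ε)x), which is at least (1 − ε)G(x) by concavity. If G′ ≥ ε, then (R3) applied to g/θ gives g(S) ≥ (1 − ε)G′, except with probability $e^{-6/\varepsilon}$. If G′ < ε, then g(S) ≥ G′ − ε trivially.

Hence, with probability 1 − O(dε) given x, the set H ∪ S is feasible and g(S) ≥ (1 − ε)²G(x) − ε. Taking expectations and applying Lemma 3 completes the proof. □

The lower bounds for algorithms that read values also apply to ranking-based algorithms, and they already hold under the size constraint. With polynomially many evaluations, the constant 1 − 1/e cannot be improved [Nemhauser and Wolsey, 1978]. A constant ratio needs Ω(log n/log log n) iterations on polynomially many processors [Balkanski and Singer, 2018]. For fixed ε and d, Theorems 1 and 4 are thus optimal up to O(ε) in the ratio, and up to a polylogarithmic factor in the number of iterations.

## 4 Conclusion

We studied how fast subset selection can be solved in parallel with the information that PPOSS uses, namely the order of solutions. For monotone submodular objectives and fixed ε, this order gives the ratio 1 − 1/e − ε in polylogarithmically many iterations on polynomially many processors. The result holds under the size constraint, and under a matroid constraint with a fixed number of knapsacks. The reason is that a few reference sets, guessed once, put all later measurements of marginal gains on a common scale.

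The algorithms for general constraints have large constants, and we make no empirical claims. Two questions remain open. The first is whether, under a matroid constraint, the exponent of the number of processors can be made independent of ε when single variables are valuable. The second is how many iterations a ranking-based algorithm needs for non-submodular objectives such as sparse regression.
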